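# Fisher Geometry of Heteroscedastic Signals: Sharp Limits on Exact Formulas and Uniform Approximations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $n$ signals with individual powers that share a $k$-dimensional subspace of $\mathbb C^p$, $1\le k<p$, and are observed in white Gaussian noise. Collas *et al.* left the exponential, the logarithm and the distance of the Fisher metric of this model undetermined. For $n\ge2$, we prove that none of them is given, on any open set, by a finite formula built from differentially algebraic functions, implicit functions and arbitrary analytic functions of fewer than $2n$ variables. The number $2n$ is optimal. Approximation is much easier. An elementary distance is within a factor $\sqrt3$ of the Fisher distance, and $\sqrt3$ is its best constant valid for all $n$. Any prescribed relative accuracy is reached by sums and minima of finitely many functions of three variables that do not depend on the dimensions.**

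***Index Terms*—Probabilistic PCA, Heteroscedastic data, Fisher-Rao distance, Lower bounds, Superpositions of analytic functions**

## I. Introduction

The geodesic distance of the Fisher information metric is a canonical way to compare the parameters of a statistical model. It is explicit for many classical families [2]. For multivariate normal distributions, the geodesics are given by matrix exponentials [3], [4], so the distance follows from a finite system of explicit equations. For other models one relies on bounds and numerical schemes, which are reviewed in [5].

Collas *et al.* [1] studied a heteroscedastic version of probabilistic PCA, whose parameters are a subspace and $n$ power factors called *textures*. They computed its Fisher metric and used it for optimization and for intrinsic Cramér-Rao bounds. Their Table I lists the corresponding distance, exponential and logarithm as unknown. For clustering, they turned to a decoupled metric.

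Two questions therefore remain. The first is whether the missing entries can be filled in, possibly with special functions or implicit equations. The second is how closely a simple expression can follow the Fisher distance. Our contributions are as follows.

i) *Lower bound.* We allow a formula to call any analytic functions of at most $m$ variables, to use differentially algebraic functions of any number of variables, and to solve nondegenerate systems of equations. For $n\ge2$, each of the three missing objects requires $m\ge2n$, on every open set.

ii) *Optimality.* The value $m=2n$ suffices wherever these objects are analytic and the subspace moves.

iii) *Approximation.* We give an elementary distance $d_{\rm H}$ such that $d_{\rm H}\le d_{\rm F}\le\sqrt3\,d_{\rm H}$, where $d_{\rm F}$ is the Fisher distance, and examples that approach $\sqrt3$ as $n\to\infty$. We also show that functions of three variables suffice for any fixed relative accuracy.

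The notion of formula comes from the analytic form of Hilbert's thirteenth problem. The closest earlier result is due to Ostrowski [6]. By counting algebraically independent derivatives, he showed that $\sum_j x^j/j^s$ is not a superposition of algebraic functions and analytic functions of one variable. For a flow, this count measures the size of Malgrange's Galois groupoid [7], and Casale and Davy [8] studied it by degeneration for the Painlevé equations. We evaluate it in every dimension by perturbing free motion along loops in complex time, an idea that goes back to the nonintegrability proofs of Poincaré and Ziglin [9].

Counting alone gives $m\ge2n-1$. To gain the last variable, we use Kähler differentials in the manner of Johnson [10] and Ax [11]. The inequality $d_{\rm H}\le d_{\rm F}$ is an instance of the embedding method of Calvo and Oller [12], [5]. Our contribution there is the reverse inequality and its sharp constant.

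Section II recalls the model and reduces its geodesic equations. Section III treats exact formulas, and Section IV approximate ones. The proofs are in the Appendix.

## II. Model and parameter space

### A. Heteroscedastic signal model

Let $1\le k<p$. The samples $x_i\sim\mathbb C\mathcal N(0,I_p+\tau_iUU^H)$, $1\le i\le n$, are independent, and $U^HU=I_k$. The parameter $\theta=(\operatorname{span}U,\tau)$ lies in $\mathcal M_{p,k,n}=\mathrm{Gr}_{p,k}\times(\mathbb R^{++})^n$. By [1, Prop. 1], a tangent vector $\xi=(\xi_U,\xi_\tau)$ with $U^H\xi_U=0$ has squared Fisher norm

$$2\sum_{i=1}^n\frac{\tau_i^2}{1+\tau_i}\,\|\xi_U\|_F^2+k\sum_{i=1}^n\frac{(\xi_\tau)_i^2}{(1+\tau_i)^2}.\tag{1}$$

For real data the metric is halved, and the results below hold with the same proofs up to this scale.

We write $d_{\rm F}$ for the distance of (1), and $\mathrm{Exp}(\theta,\xi)$ for its exponential. A *logarithm* is any locally defined analytic map $\mathrm{Log}$ such that $\mathrm{Exp}(\theta,\mathrm{Log}(\theta,\theta'))=\theta'$. All three are regarded as functions of both arguments. Our coordinates are $\tau$ and the real and imaginary parts of the usual affine coordinates on $\mathrm{Gr}_{p,k}$.

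### B. Reduction of the Fisher geometry

Set

$$q_i=\tfrac12\log(1+\tau_i),\qquad F(q)=\sum_{i=1}^n\sinh^2q_i,\qquad W=\frac1{2F}.$$

We call $\sqrt{2/k}$ times the Grassmann arc length the *angle*, and denote it by $\varphi$. Since $\tau_i^2/(1+\tau_i)=4\sinh^2q_i$, the metric (1) equals $4k$ times

$$|dq|^2+F(q)\,d\varphi^2.\tag{2}$$

The angle between two subspaces is $\varphi=\sqrt{2/k}\,d_{\rm Gr}(U,U')$, where $d_{\rm Gr}$ is the Euclidean norm of the principal angles. In particular, $\varphi\le\pi/\sqrt2$.

**Proposition 1** (Geodesics)**.** *Along a Fisher geodesic, the subspace follows a reparametrized Grassmann geodesic, and for some constant $L\ge0$,*

$$\dot\varphi=L/F(q),\qquad \ddot q=-L^2\nabla W(q).\tag{3}$$

*Any two points of $\mathcal M_{p,k,n}$ are joined by a minimizing geodesic. Moreover, $d_{\rm F}=2\sqrt k\,D(q,q',\varphi)$, where $D$ is the distance from $(q,0)$ to $(q',\varphi)$ for the metric (2) on $(\mathbb R^{++})^n\times\mathbb R$.*

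*Proof.* See Appendix A. □

For $L>0$, rescaling time turns the second equation of (3) into the vector field

$$V(q,v)=(v,-\nabla W(q)).\tag{4}$$

We denote its flow by $\Phi(t,z)$, with $z=(q,v)$.

## III. Exact formulas

### A. Arity of a function

We identify real-analytic germs with their complexifications. A holomorphic germ is *differentially algebraic* (DA) if it generates, together with its partial derivatives of all orders, a field of finite transcendence degree over $\mathbb C$. Examples are algebraic and elementary functions, matrix exponentials, elliptic integrals, and Bessel or hypergeometric functions with fixed parameters. The components of (4) are DA.

**Definition 1** (Arity)**.** *Let $\mathcal C_m$ be the smallest class of holomorphic germs, at arbitrary points and in any number of variables, with the following properties.*

1. *It contains all DA germs and all germs in at most $m$ variables.*
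2. *It is closed under composition.*
3. *If $G(x,f(x))=0$, where the components of $G$ are in the class and $\partial_yG(x,y)$ is invertible at the base point, then the components of $f$ are in the class.*

*The arity of a map germ is the least $m$ for which its components belong to $\mathcal C_m$.*

By the chain rule, $\mathcal C_m$ is closed under partial differentiation. A formula valid at one point is also valid at all nearby points.

Arity zero already includes the decoupled distance of [1] and the Fisher distance between multivariate normal distributions, at generic points. Arity $m$ allows, in addition, finitely many exact tables with $m$ inputs, whose contents are arbitrary analytic functions. Some regularity must be imposed, since every continuous function on a cube is a superposition of continuous functions of one variable and addition [13].

### B. Arity of the Fisher geometry

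**Theorem 1** (Exact arity)**.** *Let $1\le k<p$ and $n\ge2$.*

1. *Every analytic germ of $\mathrm{Exp}$, of a logarithm, or of $d_{\rm F}^2$ has arity at least $2n$.*
2. *The arity of $\mathrm{Exp}$ is exactly $2n$ at every point of its domain with $\xi_U\ne0$. The same holds for a logarithm and for $d_{\rm F}^2$ at every pair with distinct subspaces near which they are analytic.*

*Proof.* See Appendix D. □

The function $d_{\rm F}^2$ is analytic, for instance, near the diagonal. By Proposition 1, it depends only on the $2n+1$ numbers $(q,q',\varphi)$. Theorem 1 says that exactly one variable can be saved over tabulating $D$ itself. For the $7\times7$ windows used in [1], an exact formula needs a function of 98 variables. The theorem concerns finite formulas, and does not exclude iterative methods, or series and integrals that depend on $2n$ or more variables.

The lower bound rests on two propositions. For the flow $\Phi$ of a holomorphic vector field, define

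$$\kappa(r)=\operatorname{trdeg}_{\mathbb C}\mathbb C\big(\partial_z^\mu\Phi_a:\ |\mu|\le r,\ \text{all components }a\big),$$

where the derivatives are germs in $(t,z)$ at a point $(0,z_1)$. Algebraic relations persist under analytic continuation. Hence, for (4), $\kappa$ does not depend on the choice of $z_1$ in the connected set $\{F\ne0\}\subset\mathbb C^{2n}$.

**Proposition 2** (Independent derivatives)**.** *For the vector field (4) with $n\ge2$, and all $r\ge0$,*

$$\kappa(r)\ge\binom{r+2n}{2n-1}-r-3.$$

*Proof.* See Appendix B. □

A *flow box* of a vector field $V$ is a local biholomorphism $\Gamma(t,w)$ such that $\partial_t\Gamma=V\circ\Gamma$.

**Proposition 3** (Flow boxes)**.** *Let $m\ge1$, and let $V$ be a germ of a vector field on $\mathbb C^{m+1}$ with DA components. If $V$ has a flow box of arity at most $m$, then $\kappa(r)=O(r^{m-1})$.*

*Proof.* See Appendix C. □

A function of $m$ variables has on the order of $r^m$ derivatives up to order $r$. Proposition 3 improves this count by a factor $r$, which makes Theorem 1 sharp.

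## IV. Approximate formulas

### A. An elementary distance

For $n=1$, the metric (2) is that of the hyperbolic plane in polar coordinates. This suggests setting

$$\ell_i=\operatorname{arccosh}\big(\cosh q_i\cosh q_i'-\sinh q_i\sinh q_i'\cos\varphi\big),\qquad d_{\rm H}^2=4k\sum_{i=1}^n\ell_i^2.\tag{5}$$

Like the decoupled distance, (5) costs one computation of principal angles and $O(n)$ further operations.

**Proposition 4** (Sharp comparison)**.** *The function $d_{\rm H}$ is a distance on $\mathcal M_{p,k,n}$, equal to $d_{\rm F}$ when $n=1$. For all $n$,*

$$d_{\rm H}\le d_{\rm F}\le\sqrt3\,d_{\rm H}.$$

*For each $1\le k<p$, the supremum of $d_{\rm F}/d_{\rm H}$ over all $n$ and all pairs of distinct points is $\sqrt3$.*

*Proof.* See Appendix E. □

For any partition and any centers, the within-cluster sums of squares for $d_{\rm H}$ and $d_{\rm F}$ thus differ by a factor of at most 3.

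No fixed weights give the decoupled distance a comparable property. Indeed, fix two distinct subspaces and let all textures at both points equal $t$. The decoupled distance does not depend on $t$, whereas (5) tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$.

### B. Arbitrary accuracy

**Proposition 5** (Three variables suffice)**.** *For every $\epsilon>0$, there are finitely many functions $\mathcal E_j$ of three real variables, depending only on $\epsilon$, such that for all $1\le k<p$, all $n$ and all pairs of points,*

$$d_{\rm F}^2\le4k\min_j\sum_{i=1}^n\mathcal E_j(q_i,q_i',\varphi)\le(1+\epsilon)\,d_{\rm F}^2.$$

*Proof.* See Appendix F. □

## V. Conclusion

For two or more samples, the three unknown entries in Table I of [1] admit no finite formula of arity below $2n$, and this threshold is attained. The obstruction concerns exactness only. The distance (5) follows the Fisher distance within a factor $\sqrt3$ in all dimensions and at all signal powers, and functions of three variables reach any fixed relative accuracy.

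## Appendix

### A. Proof of Proposition 1

The first assertion is the geodesic equation of a warped product [14, Ch. 7].

A path in $\mathcal M_{p,k,n}$ gives a path for (2) by recording $q$ and the angle travelled, rescaled to end at $\varphi$. Conversely, a path for (2) with its angle clipped to $[0,\varphi]$ lifts along a minimizing Grassmann geodesic. Up to the factor $2\sqrt k$, neither operation increases length. Hence $d_{\rm F}=2\sqrt kD$, and it remains to find a minimizer for (2).

Extend (2) to $(\mathbb R^n\setminus\{0\})\times\mathbb R$. Near the origin, $F=|q|^2(1+O(|q|^2))$. The metric $|dq|^2+|q|^2d\varphi^2$ is the cone over $\mathbb S^{n-1}\times\mathbb R$, where the directions of our endpoints are at distance

$$\vartheta\le\sqrt{\pi^2/4+\pi^2/2}<\pi.$$

Travel radially to $|q|=\eta$, follow the chord of this cone, and travel radially out. This path has length $|q|+|q'|-2\eta+2\eta\sin(\vartheta/2)+O(\eta^3)$. Thus the infimum of lengths is less than $|q|+|q'|$.

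Any path that reaches $|q|=\eta$ has length at least $|q|+|q'|-2\eta$. Almost minimizing paths with clipped angle therefore stay in a compact set, and a minimizer exists.

Replacing each $q_i$ by $|q_i|$ gives another minimizer, which is a smooth geodesic. If one of its coordinates $q_i\ge0$ vanished at an interior time, then $\dot q_i$ would vanish there too. Equation (3) would force $q_i\equiv0$, contradicting the endpoints. The minimizer thus stays in the open orthant. □

### B. Proof of Proposition 2

Dot products in this appendix are complex bilinear.

*1) Choice of a base point.* Let $S=\{x\in\mathbb C^n:F(x)=0\}$. The gradient and Hessian of $F$ are $\nu(x)=(\sinh2x_i)_i$ and $H(x)=2\operatorname{diag}(\cosh2x_i)$.

Choose $x_*$ so that $c_i=\cosh2x_{*i}$ equals $4$ for $i<n$ and $4-3n$ for $i=n$. Then $\sum c_i=n$, so $x_*\in S$. Since $n\ge2$, all $|c_i|>1$. Hence $\nu(x_*)$ is real and nonzero, and at $x_*$,

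$$\nu\cdot H^{-1}\nu=\tfrac12\Big(n-\sum_i1/c_i\Big)>0.$$

It follows that $H$ is nondegenerate on $\nu^\perp=T_{x_*}S$. It also follows that $(x,\lambda)\mapsto\lambda\nu(x)$ is a local biholomorphism from $S\times\mathbb C$ to $\mathbb C^n$ at $(x_*,1)$.

Take a real unit vector $b_*\perp\nu(x_*)$ with $b_*\cdot H(x_*)b_*\ne0$. Take a small connected neighborhood $S_0$ of $x_*$ in $S$. Then take a real unit vector $b$ close to $b_*$, with coordinates linearly independent over $\mathbb Q$. Writing $T=\{x\in S_0:b\cdot\nu(x)=0\}$ and $E=b^\perp\subset\mathbb C^n$, we have:

- $b\cdot H(x)b\ne0$ on $S_0$;
- the multiples of the vectors $\nu(x)$, $x\in T$, contain a nonempty open subset of $E$;
- $T$ is a proper analytic subset of $S_0$, so $S_1=S_0\setminus T$ is connected and dense in $S_0$.

Fix $x_0\in S_1$ and a point $a\in x_0+\mathbb Rb$ with $F(a)\ne0$. All germs and jets below are taken at $z_0=(a,b)$, and we write $z=(a+\alpha,b+\beta)$.

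For a loop $\gamma$ in $\mathbb C$, based at $0$ and avoiding the zeros of $t\mapsto F(a+tb)$, put

$$h_\gamma(q,v)=\oint_\gamma W(q+tv)\,dt.$$

Let $\mathcal G_1$ be the linear span of these germs. Let $\mathcal G_{j+1}$ be the span of the Poisson brackets $\{\mathcal G_1,\mathcal G_j\}$, and put $\mathcal G=\sum_j\mathcal G_j$.

*2) Residues.* For $x\in S_1$ and $t\in\mathbb C$, let $h_{x,t}(z)$ be the residue of

$$s\mapsto W\big(x+\alpha+t\beta+s(b+\beta)\big)$$

at its simple pole near $s=0$. Its jets are holomorphic in $x$ and polynomial in $t$.

**Lemma 1.** *For every $r$, the $r$-jet of $h_{x,t}$ is the $r$-jet of an element of $\mathcal G_1$.*

*Proof.* The function $F$ is periodic under $\Lambda=\mathrm i\pi\mathbb Z^n$. If $x\equiv a+tb$ modulo $\Lambda$, a loop around the pole $t$ therefore shows that $h_{x,t}\in\mathcal G_1$.

Suppose that a linear functional on $r$-jets vanishes on $\mathcal G_1$ but not on all $h_{x,t}$. Write its value on $h_{x,t}$ as $\sum_{j\le e}f_j(x)t^j$, with $f_e\not\equiv0$.

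Let $x\in S_1$ satisfy $x-x_0\in\mathbb Cb+\mathrm i\mathbb R^n$. Then $x=a+\sigma b+\mathrm iy$ with $\sigma$ and $y$ real. By Kronecker's theorem, there are real numbers $y_l\to\infty$ such that $a+(\sigma+\mathrm iy_l)b\to x$ modulo $\Lambda$.

Since $b\cdot\nu(x)\ne0$, the implicit function theorem gives $t_l=\sigma+\mathrm iy_l+o(1)$ and $x_l\to x$ in $S_1$ with $x_l\equiv a+t_lb$. Thus $\sum_jf_j(x_l)t_l^j=0$. Dividing by $t_l^e$ and passing to the limit yields $f_e(x)=0$.

Projecting $x-x_0$ onto $E$ along $b$ gives a holomorphic chart of $S_1$ at $x_0$. We have shown that $f_e$ vanishes at all purely imaginary points of this chart. Hence it vanishes near $x_0$, and so on all of $S_1$. This is a contradiction. □

**Lemma 2.** *For $r\ge1$, $\nu\in E$ and $t\in\mathbb C$, the polynomial $(\nu\cdot(\alpha+t\beta))^r$ is the $r$-jet of an element of $\mathcal G_1$.*

*Proof.* Fix $t$ and $\bar x\in T$. At $(x,z)=(\bar x,z_0)$, the function $s\mapsto F(x+\alpha+t\beta+s(b+\beta))$ has a nondegenerate critical point at $s=0$. By the Morse lemma with parameters, it equals $c(x,z)-\sigma^2$ in a coordinate $\sigma$ with $ds=R(\sigma,x,z)\,d\sigma$ and $R\ne0$. The critical value satisfies

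$$c(\bar x,z_0)=0,\qquad d_zc(\bar x,z_0)=\nu(\bar x)\cdot(\alpha+t\beta).$$

For $x\in S_1$ close to $\bar x$, one determination of the square root gives

$$h_{x,t}=-\frac{R(\sqrt c,x,z)}{4\sqrt c}.$$

Put $\sigma_x=\sqrt{c(x,z_0)}\ne0$, and let $x\to\bar x$. Each derivative in $z$ raises the order of the pole in $\sqrt c$ by at most two, and it does so by two only through $\partial_z\sqrt c=\partial_zc/(2\sqrt c)$. Therefore the $r$-jet of $\sigma_x^{2r+1}h_{x,t}$ tends to

$$-\tfrac14R(0,\bar x,z_0)\binom{-1/2}{r}\big(\nu(\bar x)\cdot(\alpha+t\beta)\big)^r.$$

The $r$-jets of $\mathcal G_1$ form a finite-dimensional vector space, which is closed. By Lemma 1, the claim holds for all multiples of $\nu(\bar x)$. These cover an open subset of $E$ as $\bar x$ varies. Polynomial dependence on $\nu$ extends the claim to $E$. □

*3) Brackets.* Express $\alpha$ and $\beta$ in a real orthonormal basis whose last vector is $b$. Put

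$$\rho=\sqrt{v\cdot v},\qquad w=\Big(\alpha_i-\frac{\alpha_n\beta_i}{1+\beta_n},\ \frac{\beta_i}{1+\beta_n}\Big)_{i<n}.$$

Then $(\rho-1,w,\alpha_n)$ are local coordinates at $z_0$. The vector $w$ specifies the line $q+\mathbb Cv$, and its linear part is $(\alpha_i,\beta_i)_{i<n}$.

By deformation of the contour, $h_\gamma$ is locally invariant under $q\mapsto q+sv$ and homogeneous of degree $-1$ in $v$. A Poisson bracket preserves this invariance, and its degree is the sum of the degrees minus one. So every element of $\mathcal G_j$ has the form $\rho^{1-2j}f(w)$.

**Lemma 3.** *Each monomial $(\rho-1)^iw^\mu$ with $|\mu|\ge1$ and $i+|\mu|\le r$ is the $r$-jet of an element of $\mathcal G$.*

*Proof.* Let $P_e$, $e\ge1$, be the space of homogeneous polynomials of degree $e$ in $(\alpha_i,\beta_i)_{i<n}$. Let $A_e\subset P_e$ be spanned by the polynomials of Lemma 2. Equivalently, $A_e$ is spanned by the products $(\nu\cdot\alpha)^i(\nu\cdot\beta)^{e-i}$, and by density we may require $\nu\cdot\nu\ne0$.

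Each such product is a nonzero multiple of the bracket of another one with $(\nu\cdot\alpha)^2$ or $(\nu\cdot\beta)^2$. Hence $A_e\subset\{A_2,A_e\}$. The spaces

$$A_e^{(1)}=A_e,\qquad A_e^{(j+1)}=\{A_2,A_e^{(j)}\}$$

therefore increase, and they stabilize at a nonzero space invariant under $A_2$.

The space $A_2$ contains all $\alpha_i\alpha_l$ and $\beta_i\beta_l$ with $i,l<n$. These generate the Lie algebra $P_2\simeq\mathfrak{sp}(2n-2,\mathbb C)$, which acts irreducibly on $P_e$. Thus $A_e^{(j)}=P_e$ for all large $j$.

By Lemma 2 and induction on $j$, every element of $A_e^{(j)}$ is the $e$-jet of an element of $\mathcal G_j$. Eliminating higher terms degree by degree, we find that for all large $j$ and all $1\le|\mu|\le r$, the space $\mathcal G_j$ contains a germ

$$\rho^{1-2j}\big(w^\mu+O(|w|^{r+1})\big).$$

Finally, $r+1$ distinct powers of $\rho$ span all $r$-jets at $\rho=1$, by a Vandermonde determinant in $\log\rho$. □

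*4) Counting.* Let $\Phi^\varepsilon$ be the flow of $(v,-\varepsilon\nabla W)$. Let $\mathcal J$ be the vector space of $r$-jets at $z_0$ of maps to $\mathbb C^{2n}$, and let $\iota$ be the jet of the identity. Let $I$ be the prime ideal of polynomials on $\mathcal J$ that vanish on the jet of $\Phi^\varepsilon(t,\cdot)$ for all small $(t,\varepsilon)$. Denote its zero set by $Z$.

We first show that

$$\dim Z\le\kappa(r)+1.\tag{6}$$

The left side is the transcendence degree of the functions $\partial_z^\mu\Phi^\varepsilon(t,z_0)$, $|\mu|\le r$. Letting $z_0$ vary cannot decrease it, and by analytic continuation we may then compute it near $\varepsilon=1$. Now $\Phi^{\lambda^2}(t,q,v)$ is $\Phi(\lambda t,q,v/\lambda)$ with its velocity multiplied by $\lambda$. Adjoining the single element $\lambda$ therefore proves (6).

For $(z,\varepsilon)$ near $(z_0,0)$, the solution continues along any loop $\gamma$ as above, and it returns to time $0$ at a point $g_\gamma^\varepsilon(z)$. In the variables $(\tilde q,v)=(q-tv,v)$, the Hamiltonian is $\varepsilon W(\tilde q+tv)$. Consequently,

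$$g_\gamma^\varepsilon=\mathrm{id}+\varepsilon X_{h_\gamma}+O(\varepsilon^2),$$

where $X_h$ is the Hamiltonian vector field of $h$. By continuation in $t$, every $P\in I$ vanishes on the jet of $g_\gamma^\varepsilon$. Concatenating loops shows that it also vanishes on the jet of any finite composition of these maps, for small $\varepsilon$.

Maps act on $\mathcal J$ near $\iota$ by left composition. Let $G_\gamma$ be the operator on functions induced by $g_\gamma^\varepsilon$, and let $\hat X_h$ be the vector field induced by $X_h$. Then $G_\gamma=1+\varepsilon\hat X_{h_\gamma}+O(\varepsilon^2)$. For $P\in I$, expanding the product gives

$$\big[(G_{\gamma_1}-1)\cdots(G_{\gamma_l}-1)P\big](\iota)=0.$$

Taking the coefficient of $\varepsilon^l$, we obtain

$$\big[\hat X_{h_1}\cdots\hat X_{h_l}P\big](\iota)=0\tag{7}$$

for all $h_i\in\mathcal G_1$. Poisson brackets correspond, up to sign, to commutators, so (7) holds for all $h_i\in\mathcal G$.

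Lemma 3 at order $r+1$ provides $N=\binom{r+2n}{2n-1}-r-2$ elements of $\mathcal G$ that vanish at $z_0$ and have independent $(r+1)$-jets. The vectors $\hat X_{h_i}(\iota)$ are the $r$-jets of the $X_{h_i}$, so they are independent. Hence

$$s\mapsto\exp(s_1\hat X_{h_1})\circ\cdots\circ\exp(s_N\hat X_{h_N})(\iota)$$

is an immersion at $0$. By (7), all Taylor coefficients of each $P\in I$ along this immersion vanish. Thus $\dim Z\ge N$, and (6) concludes the proof. □

### C. Proof of Proposition 3

*1) Algebraic tools.* Let $K$ be the field of meromorphic germs in variables $x$. Let $\delta:K\to\Omega$ be the universal derivation into the Kähler differentials of $K$ over $\mathbb C(x)$. Elements of $K$ are algebraically independent over $\mathbb C(x)$ if and only if their differentials are linearly independent over $K$. The rule

$$\partial_i(f\,\delta g)=(\partial_if)\,\delta g+f\,\delta(\partial_ig)$$

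makes $\Omega$ a module over the noetherian ring $\mathcal D$ of differential operators with coefficients in $K$ [10]. Let $\mathcal D_r$ denote the operators of order at most $r$.

A finitely generated $\mathcal D$-module $N$ has a characteristic variety $\operatorname{Ch}N\subset\operatorname{Spec}K[\zeta]$, where $\zeta_i$ is the symbol of $\partial_i$. It is the support of the graded module of any good filtration. We use the following standard facts, which follow from [15, App. D] and the Hilbert polynomial.

- For a submodule $N'\subset N$, we have $\operatorname{Ch}N=\operatorname{Ch}N'\cup\operatorname{Ch}(N/N')$.
- If $\dim_KN<\infty$, then $\operatorname{Ch}N\subset\{0\}$.
- If a vector field $Y$ annihilates $\chi$, then $\operatorname{Ch}(\mathcal D\chi)\subset\{Y\cdot\zeta=0\}$.
- If $\dim\operatorname{Ch}(\mathcal D\chi)\le e$, then $\dim_K\mathcal D_r\chi=O(r^e)$.

For composable holomorphic germs $f$ and $u$, define

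$$\omega(f,u)=\delta(f\circ u)-\sum_a(\partial_af\circ u)\,\delta u_a,$$

componentwise if $f$ is vector-valued. This vanishes when $f$ is a polynomial. Direct calculation gives

$$\omega(f\circ g,u)=\omega(f,g\circ u)+\sum_a(\partial_af\circ g\circ u)\,\omega(g_a,u),\tag{8}$$

$$\partial_i\,\omega(f,u)=\sum_a(\partial_iu_a)\,\omega(\partial_af,u).\tag{9}$$

If $G(x,f(x))=0$ with $\partial_yG$ invertible, then (8) gives $\omega(f,u)=-(\partial_yG)^{-1}\omega(G,(u,f\circ u))$.

By induction on Definition 1, if $f\in\mathcal C_m$, then $\omega(f,u)$ is a $K$-linear combination of finitely many $\omega(g_j,u_j)$, where each $g_j$ is DA or has at most $m$ variables. If $g_j$ is DA, then (9) shows that $\mathcal D\,\omega(g_j,u_j)$ has finite dimension over $K$.

*2) Decomposition of a flow box.* Let $\Gamma(t,w)$, $w\in\mathbb C^m$, be a flow box of arity at most $m$, and take $x=(t,w)$. Let $M$ be the Jacobian matrix of $\Gamma$, and put $\psi=M^{-1}\delta\Gamma$. We have

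$$\partial_tM=(DV\circ\Gamma)M,\qquad\partial_t\delta\Gamma=(DV\circ\Gamma)\,\delta\Gamma+\omega(V,\Gamma).$$

Therefore

$$\partial_t\psi=M^{-1}\omega(V,\Gamma).\tag{10}$$

Since $\delta\Gamma=\omega(\Gamma,\mathrm{id})$, the components of $\psi$ are combinations of finitely many $\omega_j=\omega(g_j,u_j)$ as above. We sort these into three types.

- (a) The germ $g_j$ is DA.
- (b) The germ $g_j$ is not DA, and $\partial_tu_j\ne0$. The map $u_j$ has at most $m$ components and $m+1$ variables, so some nonzero meromorphic vector field $Y_j$ satisfies $Y_ju_j=0$. The $w$-part of $Y_j$ is nonzero, and $Y_j\omega_j=0$ by (9).
- (c) The germ $g_j$ is not DA, and $u_j$ depends on $w$ only. Then $\partial_t\omega_j=0$.

Let $N$ be the $\mathcal D$-module generated by the $\omega_j$ of types (a) and (b) and by the components of $\omega(V,\Gamma)$. Among the $\omega_j$ of type (c), select a $K$-basis of their span modulo $N$. Write

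$$\psi=\sum_{j\ \rm selected}b_j\omega_j+s,$$

where the $b_j$ are vectors over $K$ and the components of $s$ lie in $N$. Applying $\partial_t$ and using (10) gives $\sum_j(\partial_tb_j)\omega_j\equiv0$ modulo $N$. Hence every $b_j$ depends on $w$ only.

*3) Comparison at two times.* We now work with germs in $(t,t',w)$, at a base point where $t=t'$. The previous field and its differentials map to the new ones in two ways: by keeping $t$, or by substituting $t'$ for $t$. A prime denotes the second way. The terms of type (c) have the same image under both, so

$$\chi:=\psi'-\psi=s'-s.$$

Each component $\chi_a$ thus belongs to the module generated by the two images of the generators of $N$. It follows that $\operatorname{Ch}(\mathcal D\chi_a)$ lies in the union of $\{0\}$ and the hyperplanes $\{Y_j\cdot\zeta=0\}$ and $\{Y_j'\cdot\zeta=0\}$.

By (10), $\partial_t\chi_a$ and $\partial_{t'}\chi_a$ lie in a submodule of finite dimension, because $V$ is DA. So $\operatorname{Ch}(\mathcal D\chi_a)$ also lies in the $m$-dimensional space $\{\zeta_t=\zeta_{t'}=0\}$. None of the hyperplanes contains this space, since each $Y_j$ has a nonzero $w$-part. We conclude that

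$$\dim_K\mathcal D_r\chi_a=O(r^{m-1}).\tag{11}$$

Finally, $u=(t'-t,\Gamma(t,w))$ is a local biholomorphism. It satisfies $\Phi\circ u=\Gamma'$ and $D_z\Phi\circ u=M'M^{-1}$. Since $\delta(t'-t)=0$,

$$\omega(\Phi,u)=\delta\Gamma'-M'M^{-1}\delta\Gamma=M'\chi.$$

By (9) and the invertibility of $Du$, all components of $\omega(\partial_z^\mu\Phi,u)$ with $|\mu|\le r$ belong to $\sum_a\mathcal D_r\chi_a$. They differ from those of $\delta(\partial_z^\mu\Phi\circ u)$ by combinations of the finitely many $\delta u_a$. Transcendence degrees over $\mathbb C$ and over $\mathbb C(t,t',w)$ differ by at most $m+2$. Therefore (11) gives $\kappa(r)=O(r^{m-1})$. □

### D. Proof of Theorem 1

*1) Lower bound.* Suppose that $\mathrm{Exp}$ has arity at most $2n-1$ at $(\theta,\xi)$. After moving this point slightly, we may assume $\xi_U\ne0$. Let $L>0$ be the constant in (3), and put $z_1=(q(0),\dot q(0)/L)$.

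For $z=(q,v)$ near $z_1$ and $t$ near $L$, consider the geodesic with the following initial data. Its subspace is that of $\theta$, and it moves in the direction of $\xi_U$ with angular speed $t/F(q)$. Its textures have position $q$ and velocity $tv$. By (3), its texture coordinate at time 1 is the position part of $\Phi(t,z)$.

This function of $(t,z)$ therefore belongs to $\mathcal C_{2n-1}$. So does the velocity part, which is its derivative in $t$. Since $\nabla F\ne0$ on the positive orthant, $V(z_1)\ne0$. Restricting $z$ to an affine hyperplane through $z_1$ transverse to $V$ gives a flow box of arity at most $2n-1$. Proposition 3 yields $\kappa(r)=O(r^{2n-2})$, which contradicts Proposition 2.

For a logarithm, the map $(\theta,\theta')\mapsto(\theta,\mathrm{Log}(\theta,\theta'))$ has an analytic left inverse, so it is a local diffeomorphism. By implicit functions, it has the same arity as the corresponding germ of $\mathrm{Exp}$.

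Now suppose that $d_{\rm F}^2$ is analytic on an open set. For $(\theta,\theta')$ in this set, Proposition 1 gives a minimizing geodesic on $[0,1]$, with some initial velocity $\xi$. The function $d_{\rm F}(\cdot,\theta')$ is 1-Lipschitz and decreases at the maximal rate along this geodesic. Hence

$$\xi=-\tfrac12\operatorname{grad}_\theta d_{\rm F}^2(\theta,\theta').\tag{12}$$

The right side is therefore a logarithm, and its squared norm is $d_{\rm F}^2$. The coefficients of the metric are rational, so this logarithm has the same arity as $d_{\rm F}^2$.

*2) Upper bound.* Distinct subspaces at the endpoints imply $\xi_U\ne0$. By the two preceding paragraphs, it suffices to treat $\mathrm{Exp}$ at such a point.

Parametrize the transverse hyperplane above as $z(w)$, with $w\in\mathbb R^{2n-1}$. Define

$$\Gamma(t,w)=\Phi(t,z(w)),\qquad\Theta(t,w)=\int_0^t\frac{ds}{F(\Gamma_q(s,w))},$$

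where $\Gamma_q$ is the position part. These are analytic functions of $2n$ variables.

Given nearby initial data, compute $L=F(q)\sqrt{2/k}\,\|\xi_U\|_F$, and solve the nondegenerate system $\Gamma(t,w)=(q,\dot q/L)$. By (3), the final textures are given by $\Gamma_q(t+L,w)$, and the angle travelled is $\Theta(t+L,w)-\Theta(t,w)$. The final subspace follows from the Grassmann exponential, which needs only algebraic operations and a matrix exponential. Hence $\mathrm{Exp}\in\mathcal C_{2n}$. □

### E. Proof of Proposition 4

*1) Lower bound.* Since $\varphi<\pi$, the hyperbolic law of cosines shows that $2\sqrt k\,\ell_i$ is the Fisher distance on $\mathcal M_{p,k,1}$ between $(\operatorname{span}U,\tau_i)$ and $(\operatorname{span}U',\tau_i')$. By (1), the injective map

$$\theta\mapsto(\operatorname{span}U,\tau_i)_{i\le n}\in(\mathcal M_{p,k,1})^n$$

preserves lengths of paths. The function $d_{\rm H}$ is the pullback of the product distance. It is therefore a distance, and $d_{\rm H}\le d_{\rm F}$.

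*2) Upper bound.* Let $y_i>0$ be the smallest radial coordinate on the $i$-th hyperbolic geodesic. The radial variation along this geodesic is at least $(q_i-y_i)+(q_i'-y_i)$. Minkowski's inequality gives

$$\ell_i^2\ge(q_i-y_i)^2+(q_i'-y_i)^2+\varphi^2\sinh^2y_i.$$

Move from $q$ to $y$, turn by $\varphi$, and move from $y$ to $q'$. By the Cauchy-Schwarz inequality,

$$D\le|q-y|+\varphi\sqrt{F(y)}+|q'-y|\le\sqrt3\,\Big(\sum_i\ell_i^2\Big)^{1/2}.$$

*3) Sharpness.* Let $A$ be a large integer. Take $n=A^6+2$, $\varphi=\eta=1/A$, and

$$q=(A,\eta,\eta,\dots,\eta),\qquad q'=(\eta,A,\eta,\dots,\eta).$$

Then $\ell_1,\ell_2\le A+\eta$, and $\ell_i\le\varphi\sinh\eta$ for $i\ge3$. Hence $\sum_i\ell_i^2\le(3+o(1))A^2$, and $D\le4A$ for large $A$.

The vector $(q_3,\dots,q_n)$ has initial norm $A^2$. So $\sqrt F\ge A^2-4A$ along a minimizing path.

On the part of the path where $\max(q_1,q_2)\ge\sqrt A$, the angle varies by at most $4A/\sinh\sqrt A=o(\varphi)$. The remaining part is therefore nonempty, and its length is at least $(A^2-4A)\varphi(1-o(1))=(1-o(1))A$. Before first entering this remaining part, and after last leaving it, the path covers a length of at least $A-\sqrt A$ each time.

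Thus $D\ge(3-o(1))A$, and $d_{\rm F}/d_{\rm H}\to\sqrt3$. □

### F. Proof of Proposition 5

For a step function $\mu\ge0$ on $[0,1]$ with integral 1, define

$$\mathcal E_\mu(x,x',\varphi)=\inf\Big\{\int_0^1\big(\dot y^2+\varphi^2\mu^2\sinh^2y\big)\,ds:\ y>0,\ y(0)=x,\ y(1)=x'\Big\}.$$

The sum $\sum_i\mathcal E_\mu(q_i,q_i',\varphi)$ is the infimum of the energies of paths with angular speed $\varphi\mu$. It is thus at least $D^2$, with equality if $\varphi=0$.

Fix $0<\eta<1/2$, and divide $[0,1]$ into $N\ge2/\eta^2$ equal cells. Consider the nonzero functions that are constant on cells and take values in $\eta\mathbb Z\cap[0,1/\eta]$. Our finite family of $\mu$ consists of their normalizations.

Let $\varphi>0$, and take a minimizing geodesic on $[0,1]$, with angle $\varphi\,a(t)$. By (3), each $q_i(t)$ is convex. Hence $F(q(t))$ is convex, and $\dot a$, which is proportional to $1/F$, is unimodal.

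Reparametrize by $s=(1-\eta)t+\eta a(t)$. The energy becomes at most $D^2/(1-\eta)$. The function

$$f=\frac{da}{ds}=\frac{\dot a}{1-\eta+\eta\dot a}$$

is unimodal, is at most $1/\eta$, and has integral 1. Its total variation is thus at most $2/\eta$.

On each cell, round the infimum of $f$ down to a multiple of $\eta$. The resulting function $f_0\le f$ has integral at least $1-2/(\eta N)-\eta\ge1-2\eta$. Its normalization $\mu$ belongs to our family and satisfies $\mu\le f/(1-2\eta)$. Using the reparametrized $q_i$ as competitors gives

$$\sum_i\mathcal E_\mu(q_i,q_i',\varphi)\le\frac{D^2}{(1-\eta)(1-2\eta)^2}.$$

It remains to choose $\eta$ small in terms of $\epsilon$. □
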